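# HOW MUCH CAN A NORMALIZED INVERSE GAUSSIAN MIXTURE GAIN OVER A DIRICHLET MIXTURE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lijoi, Mena and Prünster proposed the normalized inverse Gaussian (N–IG) process as a substitute for the Dirichlet process in mixture models. We determine how large its advantage can be, as measured by the Bayes factor, for normal location mixtures with known variance. Both priors are centered at a distribution $P_0$ on a compact interval, with density bounded away from zero and infinity. The true mixing distribution has atoms drawn independently from $P_0$ and weights $j^{-\beta+o(1)}$. If $1<\beta<3$, the Bayes factor of the N–IG mixture against a Dirichlet mixture with fixed total mass is $n^{1/2+o(1)}$ in probability. No other model attains a larger exponent, even if it knows the weights. A gamma prior on the Dirichlet total mass lowers the exponent from $1/2$ to $0$. If $\beta>3$, the Dirichlet mixture wins by a factor $\exp\{(\log n)^{\beta-2+o(1)}\}$. When $P_0$ is normal and the data come from the N–IG mixture, the log Bayes factor is instead of exact order $(\log n)^2$.

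*Key words:* Bayes factor; Dirichlet process; Gauss quadrature; Means of random probability measures; Mixture model; Normalized inverse Gaussian process.

## 1. INTRODUCTION.

The mixture of Dirichlet process (MDP) of Lo (1984) is the benchmark for nonparametric mixture models. Lijoi, Mena and Prünster (2005) showed that the N–IG process is a tractable competitor, which induces a much more dispersed prior on the number of components. Their simulations tended to favor the N–IG mixture. They also noticed that, on the galaxy data, an N–IG mixture with fixed total mass behaves much like the MDP with random total mass of Escobar and West (1995). Further numerical comparisons can be found in De Blasi et al. (2015).

This raises the question of how much can be gained by leaving the Dirichlet process, and whether some third prior could gain more. We measure the gain by the Bayes factor between the mixture models. Its logarithm is also the total difference in logarithmic score over $n$ successive predictions.

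The available theory does not settle the question. Consistency of Bayes factors with nonparametric alternatives is studied by Ghosal, Lember and van der Vaart (2008). The closest results known to us are the upper bound of Hairault, Robert and Rousseau (2022) and the lower bound of Ascolani (2026) on the marginal likelihood of the MDP. Both concern data from a finite mixture. For general compactly supported mixing distributions, the prior mass estimates of Ghosal and van der Vaart (2001) bound the log Bayes factor against the MDP by a multiple of $(\log n)^2$. They give neither its sign nor its order.

Here we find the order and the leading constant when the prior guess has compact support, with density bounded above and below, and the true atoms are drawn from it. If the weights decay like $j^{-\beta}$ with $1<\beta<3$, the N–IG mixture gains $(\tfrac12+o(1))\log n$ over an MDP with fixed mass, and nothing gains more to first order. This range includes data from the N–IG mixture itself, for which $\beta=2$. The whole difference between the two priors is then worth as much as one parameter in a regular parametric model. For $\beta>3$ the ranking is reversed.

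The constant has a simple origin. A sample of size $n$ reveals about $2k$ moments of the mixing distribution, where $(2k)!\approx n$. Reproducing them takes $k$ atoms of appreciable weight, and the Dirichlet process supplies these with probability about $1/k!=n^{-1/2+o(1)}$. The main work is to show that all other contributions cancel.

Section 2 describes the models. Section 3 bounds the joint density of a growing number of means. Section 4 contains the main results, Propositions 5 and 6. Section 5 treats a normal prior guess. Proofs are collected in the Appendix.

## 2. THE MIXTURE MODELS.

Fix $v>0$ and consider

$$
(Y_i\mid X_i)\overset{\rm ind}{\sim}N(X_i,v),\qquad (X_i\mid P)\overset{\rm iid}{\sim}P,\qquad P\sim\Pi. \tag{1}
$$

Write $f_P$ for the density of $Y_i$ given $P$. The marginal density of $n$ observations is $\int\prod_{i\le n}f_P(y_i)\,\Pi(dP)$. We use the same symbol for a density and for its probability measure, and write $P(q)=\int q\,dP$. Except in Section 5, we assume the following.

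**(H1)** $P_0$ is supported by $I=[-1,1]$, where it has a density $g$ bounded away from zero and infinity.

Since $v$ is arbitrary, any compact interval reduces to this one.

**2.1. The two priors.** Let $\mu$ be a completely random measure with intensity $\rho(s)\,ds\,P_0(dx)$, and normalize it by its total mass. The choices

$$
\rho(s)=a(2\pi s^3)^{-1/2}e^{-s/2}\qquad\text{and}\qquad\rho(s)=\theta s^{-1}e^{-s}
$$

give the N–IG process with total mass $a$ and the Dirichlet process with total mass $\theta$. The constant $a>0$ is fixed throughout.

**(H2)** Either $\theta>0$ is fixed, and we set $\kappa=0$; or $\theta$ has a prior on $(0,\infty)$ with $-\log\Pr(\theta>t)=t^{\gamma+o(1)}$ as $t\to\infty$ for some $0<\gamma<\infty$, and we set $\kappa=\min(1,1/\gamma)$.

A gamma prior has $\kappa=1$ and a half-normal prior has $\kappa=1/2$. The marginal densities under the two mixtures are denoted by $m_N$ and $m_D$.

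**2.2. The data.** Fix a sequence of weights satisfying

**(H3)** $w_1\ge w_2\ge\dots>0$, $\sum_jw_j=1$ and $\log w_j/\log j\to-\beta$, where $1<\beta<\infty$.

Let $\Pi_w$ be the law of $P=\sum_jw_j\delta_{Z_j}$, with $Z_j$ independent draws from $P_0$. Let $m_w$ be the corresponding marginal density. It is both the law of the data and the model of an oracle who knows every weight but no location.

The number of jumps of the inverse Gaussian process above $s$ is almost surely equivalent to $a\sqrt{2/(\pi s)}$ as $s\downarrow0$. Hence, conditionally on its ranked weights, the N–IG process has a law $\Pi_w$ with $\beta=2$.

## 3. THE JOINT DISTRIBUTION OF MANY MEANS.

Lijoi et al. (2005, Section 5) obtained the distribution of one mean of the N–IG process. We need the joint distribution of

$$
V_k(P)=\big(P(x),P(x^2),\dots,P(x^d)\big),\qquad d=2k-1,
$$

as $k\to\infty$. Conditions (H1)–(H3) are in force.

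**3.1. Density bounds.** We begin with the oracle.

**Proposition 1.** *There are events $G_k$, with probability tending to one under $\Pi_w$, such that the set $\mathcal C_k$ of values taken by $V_k$ on $G_k$ is compact, and the measure $\Pr(G_k,\,V_k\in\cdot\,)$ has a Lebesgue density bounded by*

$$
2^{2k^2}k^{(2\beta-1)k+o(k)}.
$$

Next we bound the two priors from below on the same set.

**Proposition 2.** *On $\mathcal C_k$, the law of $V_k$ is at least Lebesgue measure multiplied by*

*(i) $2^{2k^2}k^{(2\beta-2+\kappa)k-o(k)}$ under the Dirichlet prior;*

*(ii) $2^{2k^2}k^{(2\beta-1)k-o(k)}$ under the N–IG prior, if $\beta<3$;*

*(iii) $2^{2k^2}\exp\{-k^{\beta-2+o(1)}\}$ under the N–IG prior, if $\beta>3$.*

The factor $2^{2k^2}$ is far larger than the factor $k^k$ that we wish to detect, so its exact cancellation is essential. The proof describes moments by the nodes and weights of a Gauss rule, a parametrization whose Jacobian goes back to Karlin and Shapley (1953). The additional step is to leave all but $k$ atoms of $\mu$ in place and let the remaining $k$ form the Gauss rule of what is missing.

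**3.2. A functional that separates the priors.** Let $\mathcal Q_k$ be the set of polynomials of degree at most $d$ that are nonnegative on $I$, and let $\|\cdot\|$ be the supremum norm on $I$. Put

$$
S_k(P)=\min\{P(q):q\in\mathcal Q_k,\ \|q\|=1\}.
$$

This is a function of $V_k(P)$. Like the moment determinants of Lindsay (1989), it vanishes when $P$ has too few support points.

**Proposition 3.** *Let $\eta>0$ and $0<u<1$.*

*(i) Under $\Pi_w$, $\Pr(k^{-3\beta}\le S_k\le k^{-2\beta+\eta})\to1$.*

*(ii) Under the Dirichlet prior, $\Pr(S_k\ge u)\le E[\theta^{k-1}]\,\{\log(1/u)\}^{k-1}/(k-1)!$.*

*(iii) Under the N–IG prior, $\Pr(S_k\le u)\le Ck\exp\{-c/(k^2\sqrt u)\}$, where $c,C>0$ do not depend on $k$ or $u$.*

## 4. BAYES FACTORS.

**4.1. From means to data.** Set $L_n=\log n/\log\log n$. The next statement says that the data reveal about $L_n$ means. It adapts known arguments of Wu and Yang (2020).

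**Proposition 4.** *Let $0<\eta<1$.*

*(i) If $k=\lceil(1+\eta)L_n/2\rceil$, then $\|f_P^{\otimes n}-f_Q^{\otimes n}\|_1\to0$ uniformly over distributions $P,Q$ on $I$ with $V_k(P)=V_k(Q)$.*

*(ii) If $k=\lfloor(1-\eta)L_n/2\rfloor$, there is a statistic $\hat S$ such that, for large $n$ and every $P$ on $I$,*

$$
f_P^{\otimes n}\big(|\hat S-S_k(P)|>n^{-\eta/5}\big)\le\exp(-n^{\eta/5}).
$$

**4.2. The largest possible gain.** We can now state the main result.

**Proposition 5.** *Assume (H1)–(H3), and let the data have law $m_w$.*

*(i) The oracle satisfies*

$$
\log\frac{m_w}{m_D}=\Big(\frac{1-\kappa}{2}+o_P(1)\Big)\log n.
$$

*For any other nonrandom sequence of probability densities $m$ on $\mathbb R^n$, possibly depending on $w$, one has $\log(m/m_D)\le\{(1-\kappa)/2+o_P(1)\}\log n$.*

*(ii) If $\beta<3$, the N–IG mixture attains this bound:*

$$
\log\frac{m_N}{m_D}=\Big(\frac{1-\kappa}{2}+o_P(1)\Big)\log n.
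$$

*(iii) If $\beta>3$, then*

$$
\log\frac{m_N}{m_D}=-(\log n)^{\beta-2+o_P(1)}.
$$

The constant in (ii) does not depend on $a$, $v$, $P_0$, $\beta$ or a fixed $\theta$. In particular, choosing the fixed masses so as to match variances or modes has no effect on it. Although the N–IG weights have exponent 2, the N–IG mixture is first-order optimal on the whole range $1<\beta<3$. A prior with an adjustable exponent cannot improve the constant there.

**4.3. Data from one of the two mixtures.** The same bounds show how hard it is to tell the models apart.

**Proposition 6.** *Assume (H1) and (H2).*

*(i) Under $m_N$, $\log(m_N/m_D)/\log n\to(1-\kappa)/2$ in probability.*

*(ii) The smallest sum of the two error probabilities for testing $m_N$ against $m_D$ is*

$$
\int\min(m_N,m_D)=n^{-(1-\kappa)/2+o(1)}.
$$

*(iii) If $\theta$ is fixed, there is $c>0$ such that, under $m_D$, $\log(m_D/m_N)\ge e^{cL_n}$ with probability tending to one.*

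With $\theta$ fixed, an error probability $\varepsilon$ thus requires $\varepsilon^{-2+o(1)}$ observations. With a gamma prior on $\theta$, it requires more than any power of $1/\varepsilon$. This is a counterpart, for marginal likelihoods, of the resemblance that Lijoi et al. (2005, Section 4.2) observed for the number of components.

Parts (i) and (iii) also show that, for fixed $\theta$, the stakes are unequal. Choosing the N–IG mixture gains about $\frac12\log n$ when it is the correct model. It loses more than any power of $\log n$ when the MDP is correct.

## 5. A NORMAL PRIOR GUESS.

Compactness cannot simply be dropped. With a normal prior guess, the N–IG process places many detectable atoms in the tails, where the Dirichlet process places very few.

**Proposition 7.** *Replace (H1) by the assumption that $P_0$ is a fixed nondegenerate normal distribution, and assume (H2). There are $c,C>0$ such that, under $m_N$, with probability tending to one,*

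$$
c(\log n)^2\le\log(m_N/m_D)\le C(\log n)^2.
$$

In this case a gamma prior on $\theta$ does not change the order of the gain.

## 6. CONCLUDING REMARKS.

Under (H1) and (H3), the Bayes factor against a Dirichlet mixture with fixed mass cannot exceed $n^{1/2+o_P(1)}$. The N–IG mixture reaches this limit when $\beta<3$ and is beaten by the Dirichlet mixture when $\beta>3$. The boundary case $\beta=3$ is not settled here, nor is the constant in Proposition 7.

Our statements concern infinite location mixtures with randomly placed atoms. They do not cover the finite mixtures or the location–scale model in the numerical work of Lijoi et al. (2005). Since $L_n$ grows very slowly, they should not be used as approximations at moderate sample sizes.

## APPENDIX: PROOFS

The positive constants $c,C$ may change from line to line, and $k$ and $n$ are large. Write $\Delta(x)=\prod_{l<r}|x_l-x_r|$. We use Bernstein's inequality: differentiation multiplies the supremum norm of a trigonometric polynomial by at most its degree.

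We also need localized polynomials. Let $h=\lfloor k/\lceil\beta\rceil\rfloor$ and, for $\tau\in[0,\pi]$, define $K_\tau\in\mathcal Q_k$ by

$$
K_\tau(\cos t)=F(t-\tau)+F(t+\tau),\qquad F(t)=\Big(\frac{\sin(ht/2)}{h\sin(t/2)}\Big)^{2\lceil\beta\rceil}.
$$

Then

$$
K_\tau(\cos\tau)\ge1,\qquad K_\tau(\cos t)\le C(1+k|t-\tau|)^{-2\beta}\quad(0\le t\le\pi). \tag{2}
$$

### A.1 Proof of Proposition 1.

*Step 1: the event.* Let $M$ be the least odd integer not smaller than $\log k$, and let $N=Md$. Divide $[0,\pi]$ into $N$ closed intervals of equal length, with midpoints $t_i$. Call their images under the cosine the cells $A_i$. By (H1),

$$
p_i:=P_0(A_i)\asymp\frac{\sin t_i}{N},\qquad \sin t_i\ge\frac1N.
$$

Set $j_i=\lceil2\log N/p_i\rceil$. Let $G_k$ be the event that each $A_i$ contains some $Z_j$ with $j\le j_i$. Its complement has probability at most $1/N$. It is a compact subset of $I^{\mathbb N}$, on which $V_k$ is continuous, so $\mathcal C_k$ is compact. By (H3), $w_{j_i}=k^{o(1)}p_i^\beta$ uniformly in $i$.

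*Step 2: an inequality for later use.* We show that there are deterministic $\varepsilon_i=k^{o(1)}p_i^\beta$ such that, on $G_k$,

$$
P(q)\ge3\sum_i\varepsilon_i\max_{A_i}q\qquad(q\in\mathcal Q_k). \tag{3}
$$

Note that such $\varepsilon_i$ satisfy $\varepsilon_i\ge k^{-3\beta}$.

Put $W(t)=(|\sin t|+1/k)^\beta$, so that $p_i^\beta=k^{-\beta+o(1)}W(t_i)$. On $G_k$ we have $P(q)\ge\frac12\sum_iw_{j_i}\min_{A_i}q$. It therefore suffices to prove

$$
\sum_iW(t_i)\max_{A_i}q\le2\sum_iW(t_i)\min_{A_i}q. \tag{4}
$$

This is a weighted Marcinkiewicz inequality of the kind studied by Mastroianni and Totik (2000). A direct proof follows.

Let $\tilde q(t)=q(\cos t)$. Take a smooth compactly supported $\chi$ equal to one on $[-2,2]$, and set $\Psi(t)=(2\pi)^{-1}\sum_r\chi(r/k)e^{irt}$. Then $\tilde q'=\tilde q*\Psi'$ on the circle. With $|\cdot|$ denoting circular distance, Poisson summation gives $|\Psi'(t)|\le Ck^2(1+k|t|)^{-\beta-2}$. Also $W(t)\le W(u)(1+k|t-u|)^\beta$. Hence

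$$
\begin{aligned}
\sum_iW(t_i)\Big(\max_{A_i}q-\min_{A_i}q\Big)
&\le\frac{Ck^2}{N}\int_{-\pi}^{\pi}\tilde q(u)W(u)\sum_i(1+k|t_i-u|)^{-2}\,du\\
&\le Ck\int_{-\pi}^{\pi}\tilde qW\le\frac{Ck}{N}\sum_iW(t_i)\max_{A_i}q.
\end{aligned}
$$

Since $k/N\to0$, (4) follows.

*Step 3: the density.* Because $M$ is odd, the Chebyshev angles $\tau_l=(2l-1)\pi/(2d)$, $1\le l\le d$, are among the $t_i$. In each of the corresponding $d$ cells, select the atom of smallest index. Call its position $x_l$ and its weight $u_l$.

Condition on the cells occupied by all atoms, which determine $G_k$ almost surely, and on the positions of the unselected atoms. The $x_l$ are then independent, each distributed as $P_0$ conditioned on its cell. Since $\prod_l\sin\tau_l=2^{1-d}$, their joint density is at most $k^{d+o(k)}$, and on $G_k$ we have $\prod_lu_l\ge k^{-\beta d-o(k)}$.

The map $x\mapsto V_k$ is injective on the product of the selected cells. Indeed, if $x$ and $x'$ have the same image, then $\sum_lu_l\int_{x_l'}^{x_l}q=0$ for all polynomials $q$ of degree at most $d-1$. By placing roots in the gaps between the cells, we can give $q$ any prescribed sign on each cell. This forces $x=x'$.

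The absolute Jacobian of the map is $d!\,\Delta(x)\prod_lu_l$. At the Chebyshev nodes,

$$
\Delta(\cos\tau_1,\dots,\cos\tau_d)=d^{d/2}2^{-(d-1)^2/2}=k^k2^{-2k^2}e^{O(k)}.
$$

Now use $|\cos t-\cos t'|=2\sin\frac{t+t'}2\sin\frac{|t-t'|}2$. At $(\tau_l,\tau_r)$ both sines are at least $|l-r|/d$, and moving within the cells changes each by at most $\pi/(2N)$. Thus $\log\Delta$ decreases by at most $C\sum_{l<r}(M|l-r|)^{-1}=O(k)$.

The conditional density of $V_k$ is therefore at most

$$
\frac{k^{d+o(k)}}{d!\;k^{-\beta d}\;k^k\,2^{-2k^2}}=2^{2k^2}k^{(2\beta-1)k+o(k)}.
$$

Averaging over the conditioning variables on $G_k$ completes the proof. □

### A.2 Proof of Proposition 2.

For $T_0>0$, to be chosen later, let $\mathcal R$ be the set of measures $R$ on $I$ with $R(A_i)\le T_0\varepsilon_i$ for all $i$.

*Step 1: a Gauss rule.* Take $P$ arising from $G_k$, $T\in[T_0,2T_0]$ and $R\in\mathcal R$. Put $\Lambda=TP-R$. By (3),

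$$
R(q)\le\tfrac13TP(q),\qquad \tfrac23TP(q)\le\Lambda(q)\le TP(q)\qquad(q\in\mathcal Q_k). \tag{5}
$$

Thus $\Lambda$ is strictly positive on $\mathcal Q_k\setminus\{0\}$. By the Gauss quadrature theorem, there is a unique measure $\sum_{l\le k}\lambda_l\delta_{x_l}$, with $\lambda_l>0$ and $-1<x_1<\dots<x_k<1$, that agrees with $\Lambda$ on polynomials of degree at most $d$. We claim that, uniformly in $P$, $T_0$, $T$ and $R$,

$$
\prod_l\lambda_l\le T^kk^{-\beta k+o(k)}. \tag{6}
$$

Let $\ell_l$ be the Lagrange polynomials of the nodes. By (3) and (5),

$$
T\ge\lambda_l=\Lambda(\ell_l^2)\ge2Tk^{-3\beta}\|\ell_l\|^2,
$$

so $\|\ell_l\|\le k^{2\beta}$. Write $x_l=\cos\omega_l$ with $\omega_l\in(0,\pi)$, and suppose that $r$ other angles lie within $1/k$ of $\omega_l$. The function $\ell_l(\cos t)$ vanishes at those angles and equals one at $\omega_l$. The interpolation remainder formula and Bernstein's inequality give $1\le\|\ell_l\|/r!$. Hence any interval of length $1/k$ contains at most $C\log k$ of the angles.

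Fix $p\in(1/\beta,1)$. By (2), we then have $\sum_lK_{\omega_l}(x)^p\le C_p\log k$ on $I$. Moreover, $\lambda_l\le\Lambda(K_{\omega_l})\le TP(K_{\omega_l})$. Therefore

$$
\sum_l(\lambda_l/T)^p\le\sum_jw_j^p\sum_lK_{\omega_l}(Z_j)^p\le C_p'\log k.
$$

The arithmetic–geometric mean inequality gives $\prod_l(\lambda_l/T)\le(C_p'\log k/k)^{k/p}$. Letting $p\downarrow1/\beta$ proves (6).

*Step 2: selecting $k$ atoms.* Write $y(\mu)=(\mu(1),\mu(x),\dots,\mu(x^d))$ and

$$
\mathcal K=\{T(1,z):z\in\mathcal C_k,\ T_0\le T\le2T_0\}.
$$

For a set $U$ of $k$ atoms of $\mu$, let $\mu_{-U}$ be $\mu$ with these atoms removed.

If $y(\mu)\in\mathcal K$, at most one $U$ satisfies $\mu_{-U}\in\mathcal R$. For suppose that $U\ne U'$ both do. Take $x\in U\setminus U'$ and let $\ell$ be the Lagrange polynomial of $U$ at $x$. Then (5) gives the contradiction

$$
0<\mu(\ell^2)=\mu\{x\}+\mu_{-U}(\ell^2)\le\mu_{-U'}(\ell^2)+\mu_{-U}(\ell^2)\le\tfrac23\mu(\ell^2).
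$$

Consequently, for Borel $D\subset\mathcal K$, the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) yields

$$
\begin{aligned}
\Pr(y(\mu)\in D)&\ge E\sum_U\mathbf 1\{y(\mu)\in D,\ \mu_{-U}\in\mathcal R\}\\
&=E\Big[\mathbf 1\{\mu\in\mathcal R\}\int_{x_1<\dots<x_k}\int_{(0,\infty)^k}\mathbf 1\Big\{y\Big(\mu+\sum_l\lambda_l\delta_{x_l}\Big)\in D\Big\}\prod_l\rho(\lambda_l)g(x_l)\,d\lambda\,dx\Big].
\end{aligned}
$$

By Step 1, for each $\mu\in\mathcal R$, every point of $D$ is reached by exactly one $(\lambda,x)$. The Jacobian is a confluent Vandermonde determinant, of absolute value $\Delta(x)^4\prod_l\lambda_l$. Hadamard's inequality in the Chebyshev basis gives $\Delta(x)\le2^{-(k-1)(k-2)/2}k^{k/2}$, whence

$$
\Delta(x)^{-4}\ge2^{2k^2}k^{-2k}e^{-O(k)}.
$$

Both priors satisfy $\rho(s)\ge As^{-1-\sigma}e^{-s}$, with $(A,\sigma)=(\theta,0)$ or $(a/\sqrt{2\pi},1/2)$. We condition on $\theta$ if it is random. By (6) and $\sum_l\lambda_l\le T$,

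$$
\prod_l\frac{\rho(\lambda_l)}{\lambda_l}\ge A^ke^{-T}(k^\beta/T)^{(2+\sigma)k}k^{-o(k)}.
$$

Finally, substitute $y=T(1,z)$, for which $dy=T^{2k-1}dT\,dz$, and integrate over $T\in[T_0,2T_0]$. On $\mathcal C_k$, the law of $V_k$ is at least Lebesgue measure multiplied by

$$
2^{2k^2}k^{(2\beta-2)k-o(k)}\,A^k\,(k^\beta/T_0)^{\sigma k}\,e^{-2T_0}\,\Pr(\mu\in\mathcal R). \tag{7}
$$

The term $o(k)$ does not depend on $A$ or $T_0$.

*Step 3: the Dirichlet prior.* Take $T_0=1$. Since $\mu(I)$ is gamma distributed,

$$
\Pr(\mu\in\mathcal R\mid\theta)\ge\Pr(\mu(I)\le k^{-3\beta}\mid\theta)\ge\frac{k^{-3\beta\theta}}{e\,\Gamma(\theta+1)}.
$$

For any $\eta>0$, this is $e^{-o(k)}$ uniformly in $\theta\le k^{1-\eta}$. This proves (i) for fixed $\theta$.

For random $\theta$ and $0<\eta<\kappa/2$, condition (H2) and $\gamma\kappa\le1$ give $\Pr(k^{\kappa-2\eta}<\theta\le k^{\kappa-\eta})=e^{-o(k)}$. Integrate (7) over this range and let $\eta\downarrow0$.

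*Step 4: the N–IG prior.* Take $T_0=k^{\beta-2+\eta}$, so that $(k^\beta/T_0)^{k/2}=k^{(1-\eta/2)k}$.

The variables $\mu(A_i)$ are independent. Each has the law of the time at which a Brownian motion with unit drift first reaches $ap_i$. Removing the drift increases this time, so the reflection principle gives

$$
\Pr(\mu(A_i)\le T_0\varepsilon_i)\ge2\{1-\Phi(z_i)\}\ge e^{-C(z_i+z_i^2)},
$$

where $\Phi$ is the standard normal distribution function and

$$
z_i^2=\frac{a^2p_i^2}{T_0\varepsilon_i}=k^{-\eta+o(1)}(\sin t_i)^{2-\beta}.
$$

Now $\sum_i(\sin t_i)^{2-\beta}\le k^{\max(1,\beta-2)+o(1)}$ and $\sum_iz_i\le(N\sum_iz_i^2)^{1/2}$. Hence

$$
-\log\Pr(\mu\in\mathcal R)=o\big(k^{\max(1,\beta-2)}\big).
$$

If $\beta<3$ and $\eta<3-\beta$, the last two factors of (7) are $e^{-o(k)}$. If $\beta>3$, their product is at least $\exp(-3k^{\beta-2+\eta})$. Letting $\eta\downarrow0$ proves (ii) and (iii). □

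### A.3 Proof of Proposition 3.

(i) The lower bound holds on $G_k$ by (3). For the upper bound, use $S_k\le P(K_0)$. For $p\in(1/\beta,1)$, (2) gives

$$
E[P(K_0)^p]\le P_0(K_0^p)\sum_jw_j^p\le C\int_0^\pi t(1+kt)^{-2\beta p}\,dt\le Ck^{-2}.
$$

Apply Markov's inequality with $p$ close to $1/\beta$.

(ii) Use the stick-breaking representation of Sethuraman (1994). Given $\theta$, the mass left after $r$ breaks is $\exp(-\Gamma_r/\theta)$, where $\Gamma_r$ is a sum of $r$ independent standard exponential variables. The probability that it is at least $u$ is therefore at most

$$
\{\theta\log(1/u)\}^r/r!. \tag{8}
$$

Let $q$ be the monic polynomial with double roots at the first $k-1$ atoms and no others. Testing with $q/\|q\|$ shows that $S_k$ is at most the mass left after $k-1$ breaks. Now average (8) over $\theta$.

(iii) Let $A$ be any set with $\alpha=aP_0(A)>0$, and let $T$ be the total mass of $\mu$. We have $Ee^{T/2}=e^a$. The density of $\mu(A)$ is at most $e^a$ times that of $\alpha^2/\xi^2$, with $\xi$ standard normal. Taking $t=\alpha/\sqrt{2u}$, we obtain

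$$
\Pr(P(A)\le2u)\le\Pr(T>t)+\Pr(\mu(A)\le2ut)\le2e^a\exp\{-\alpha/\sqrt{8u}\}. \tag{9}
$$

Divide $[0,\pi]$ into $16k$ equal intervals. Their images under the cosine have $P_0$-mass at least $c/k^2$. By Bernstein's inequality, every $q\in\mathcal Q_k$ of norm one is at least $1/2$ on one of these images. Thus $S_k\le u$ implies that one of them has $P$-mass at most $2u$. A union bound and (9) finish the proof. □

### A.4 Proof of Proposition 4.

(i) Let $P,Q$ be supported by $[-b,b]$ and share their first $d$ moments. Translate them so that their common mean is zero. Let $\varphi_v$ be the $N(0,v)$ density and $H_r$ the monic Hermite polynomials orthogonal under $N(0,1)$. Then

$$
f_P(y)=\varphi_v(y)\sum_{r\ge0}\frac{P(x^r)H_r(y/\sqrt v)}{v^{r/2}r!},
$$

and Jensen's inequality gives $f_Q\ge e^{-b^2/(2v)}\varphi_v$. By orthogonality,

$$
\int\frac{(f_P-f_Q)^2}{f_Q}\le4e^{b^2/(2v)}\sum_{r\ge2k}\frac{(4b^2/v)^r}{r!}. \tag{10}
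$$

For $b=1$ and the stated $k$, this is $n^{-1-\eta+o(1)}$. The chi-squared divergence between the $n$-fold products therefore tends to zero.

(ii) The function $h_r(y)=v^{r/2}H_r(y/\sqrt v)$ satisfies $E[h_r(Y)\mid X=x]=x^r$. For $|x|\le1$ and $r\le d$,

$$
E[h_r(Y)^2\mid X=x]=\sum_{l=0}^r\binom rl^2x^{2(r-l)}v^l\,l!\le C^dd!=n^{1-\eta+o(1)}.
$$

Split the sample into $\lfloor n^{\eta/4}\rfloor$ equal blocks, discarding any remainder. By Chebyshev's inequality, a block average of $h_r$ misses $P(x^r)$ by more than $n^{-\eta/4}$ with probability at most $n^{-\eta/4+o(1)}$. By Hoeffding's inequality, the medians of the block averages estimate all $d$ moments to within $n^{-\eta/4}$, except with probability at most $d\exp(-cn^{\eta/4})$.

Define $\hat S$ by substituting these estimates in the definition of $S_k$. If $q$ has degree at most $d$ and $\|q\|=1$, the absolute values of its coefficients sum to at most $C^d=n^{o(1)}$. The claim follows. □

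### A.5 Proof of Proposition 5.

For probability densities $m,m'$, an event $E$ and $x>0$,

$$
m(m/m'\le x)\le m(E^c)+x\,m'(E). \tag{11}
$$

Taking $E=\mathbb R^n$ shows that $m'/m=O_P(1)$ under $m$. In particular, the second assertion of (i) follows from the first.

*Upper bounds.* Choose $k$ as in Proposition 4(i), so that $k\log k\sim\frac{1+\eta}2\log n$. Let $\Pi$ be either prior, with marginal density $m$. By Propositions 1 and 2, the measure $\Pr(G_k,V_k\in\cdot\,)$ has a density $r\le e^B$ with respect to the law of $V_k$ under $\Pi$, where

$$
B=\begin{cases}(1-\kappa+o(1))\,k\log k&\text{for the Dirichlet prior},\\ o(k\log k)&\text{for the N–IG prior and }\beta<3,\\ k^{\beta-2+o(1)}&\text{for the N–IG prior and }\beta>3.\end{cases}
$$

The measure $\Pi'(dP)=r(V_k(P))\,\Pi(dP)$ and the restriction of $\Pi_w$ to $G_k$ have the same image under $V_k$. They can therefore be coupled so that $V_k$ agrees. Proposition 4(i) and $\Pi'\le e^B\Pi$ give, uniformly over events $E$,

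$$
m_w(E)\le o(1)+e^Bm(E). \tag{12}
$$

The event $E=\{m_w/m>e^B\log n\}$ has $m(E)\le e^{-B}/\log n$. Hence $\log(m_w/m)\le B+\log\log n$ with probability tending to one.

*Lower bound for the Dirichlet prior.* If $\kappa=1$, the observation after (11) suffices. Otherwise, choose $k$ as in Proposition 4(ii) and let $E=\{\hat S\ge k^{-3\beta}/2\}$. Proposition 3(i) gives $m_w(E)\to1$. By (H2), $E[\theta^{k-1}]\le k^{\kappa k+o(k)}$. Proposition 3(ii), with $u=k^{-3\beta}/4$, then gives

$$
m_D(E)\le k^{-(1-\kappa)k+o(k)}+\exp(-n^{\eta/5})=n^{-(1-\kappa)(1-\eta)/2+o(1)}. \tag{13}
$$

Apply (11) and let $\eta\downarrow0$ in both bounds. This proves (i).

*The N–IG prior.* If $\beta<3$, the upper bound and the observation after (11) give $\log(m_w/m_N)=o_P(\log n)$. Together with (i), this proves (ii).

If $\beta>3$, choose $k$ as in Proposition 4(ii) and let $E=\{\hat S\le2k^{-2\beta+\eta}\}$. Then $m_w(E)\to1$, while Proposition 3(iii) gives $m_N(E)\le\exp(-ck^{\beta-2-\eta/2})$. By (11) and the upper bound,

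$$
\log(m_w/m_N)=(\log n)^{\beta-2+o_P(1)}.
$$

Since $\beta-2>1$ and $\log(m_w/m_D)=O_P(\log n)$, (iii) follows. □

### A.6 Proof of Proposition 6.

(i) Condition on the ranked N–IG weights, apply Proposition 5(ii) with $\beta=2$, and use dominated convergence.

(ii) For $x\ge1$,

$$
\int\min(m_N,m_D)\ge x^{-1}m_N(m_N/m_D\le x).
$$

Taking $x=n^{(1-\kappa)/2+\eta}$ and using (i) gives the lower bound.

The upper bound is trivial if $\kappa=1$. Otherwise, take $k$ as in Proposition 4(ii) and $E=\{\hat S\ge k^{-8}\}$. Proposition 3(iii) gives

$$
m_N(E^c)\le Cke^{-ck^2}+\exp(-n^{\eta/5})=o(1/n).
$$

Proposition 3(ii) shows that $m_D(E)$ again satisfies (13). Let $\eta\downarrow0$.

(iii) Use Proposition 4(ii) with $\eta=1/2$, and put $u=e^{-k/(4\theta)}=n^{-o(1)}$. Under the Dirichlet prior, $\Pr(S_k\ge u)\le(k/4)^{k-1}/(k-1)!\to0$. Hence $E=\{\hat S\le2u\}$ has $m_D(E)\to1$, whereas

$$
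m_N(E)\le Ck\exp\{-ck^{-2}e^{k/(8\theta)}\}+\exp(-n^{1/10}).
$$

Apply (11). □

### A.7 Proof of Proposition 7.

By translation, assume that $P_0$ has mean zero.

*Upper bound.* Choose $b=C\sqrt{\log n}$ with $P_0([-b,b]^c)\le n^{-3}$. With N–IG probability at least $1-1/n$, we have $P([-b,b]^c)\le n^{-2}$. For such $P$, let $Q$ be the Gauss rule with $k=\lceil C'\log n\rceil$ nodes for its normalized restriction to $[-b,b]$. For large $C'$, (10) gives $\|f_P-f_Q\|_1\le Cn^{-2}$.

Under the Dirichlet prior, require the first $k$ atoms and stick-breaking fractions to lie within $n^{-3}$ of those of $Q$. For $\theta$ in a fixed compact subset of $(0,\infty)$ of positive prior probability, these $2k$ conditionally independent requirements each have probability at least $n^{-C}$. Any $P'$ satisfying them has $\|f_{P'}-f_Q\|_1\le Ck^2n^{-3}$. Thus, for every event $E$,

$$
f_P^{\otimes n}(E)\le C/n+e^{C(\log n)^2}m_D(E).
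$$

Integrate over $P$ and argue as after (12).

*Lower bound.* Let $k=\lfloor\varepsilon\log n\rfloor$, with $\varepsilon>0$ to be chosen. Define $S^*(P)$ as the minimum of $\int q(x/\sqrt k)\,P(dx)$ over nonnegative trigonometric polynomials $q$ of degree at most $2k$ and supremum one.

Each such $q$ is at least $1/2$ on one of $32k$ equal subintervals of $[-\pi,\pi]$. After dilation by $\sqrt k$, these intervals have $P_0$-mass at least $e^{-C_0k}$, where $C_0$ depends only on $P_0$. Put $u=e^{-3C_0k}$. By (9), which holds for any $P_0$, we have $S^*\ge4u$ with N–IG probability tending to one.

For the Dirichlet prior, choose $\zeta>0$ with $4\zeta^2=e^{-3C_0}$, and let $D=\{|x|>\zeta\sqrt k\}$. Then $P_0(D)\le e^{-ck}$. Given $\theta$, the normalized restriction of $P$ to $D$ is a Dirichlet process with total mass $\theta P_0(D)$. Let $z_1,\dots,z_k$ be its first $k$ stick-breaking atoms, and let $R$ be its remaining mass. The polynomial

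$$
q(t)=|e^{it}-1|^{2k}\prod_{j\le k}|e^{it}-e^{iz_j/\sqrt k}|^2
$$

has supremum at least one, being the squared modulus of a monic polynomial on the unit circle. It is at most $(4\zeta^2)^k=u$ for $|t|\le\zeta$. Hence $S^*\le u+R$. By (8) and $E[\theta^k]\le k^{O(k)}$,

$$
\Pr(S^*\ge2u)\le E[\theta^k]\,\frac{\{3C_0kP_0(D)\}^k}{k!}\le e^{-ck^2}.
$$

It remains to estimate $S^*$. For $|r|\le2k$, the variable $\exp\{irY/\sqrt k+vr^2/(2k)\}$ is unbiased for $P(e^{irx/\sqrt k})$, and its modulus is at most $e^{2vk}$. Choose $\varepsilon$ so small that $e^{2vk}\le n^{1/8}$ and $u\ge n^{-1/10}$. By Hoeffding's inequality, sample averages estimate all these coefficients to within $n^{-1/8}$, except with probability at most $Cke^{-c\sqrt n}$, uniformly in $P$.

The Fourier coefficients of an admissible $q$ have modulus at most one. Outside the exceptional event, the plug-in estimator $\hat S^*$ therefore has error at most $(4k+1)n^{-1/8}\le u$. Thus $E=\{\hat S^*\ge3u\}$ satisfies $m_N(E)\to1$ and $m_D(E)\le e^{-c(\log n)^2}$. Inequality (11) concludes the proof. □
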